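# ONE-SIDED ADAPTIVE ALGORITHMS FOR APPROACHABILITY AND REGRET

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blackwell's algorithm keeps the squared distance from the cumulative outcome to a conic target below the sum of the squared norms of the outcomes. Kwon (2026) extended this parameter-free guarantee to a general class of regularized algorithms. We strengthen that theorem by charging each outcome for its *distance to the target*, its norm entering only through a logarithm. This is achieved by adding one homogeneous term to the regularizer, and the original bound is kept within a factor arbitrarily close to 1. We also determine all guarantees of this form. For every target other than a subspace or a half-space, a cost $c(\text{norm},\text{distance})$ is achievable if and only if $\int_1^\infty \frac{dw}{w\,c(w,1)}$ is finite. In Euclidean dimension $d$, the best constant valid for all targets is $d\int_{\sqrt d}^\infty \frac{dw}{w\,c(w,1)}$, up to universal factors. The results carry over to regret minimization on closed convex domains.

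**Contents**

1. Introduction
2. Approachability with one-sided costs
3. A regularizer from inscribed ellipsoids
4. FTRL-type algorithms
5. Lower bounds
6. Regret minimization
7. Conclusion and perspectives

References and Appendix

## 1. Introduction

1.1. **Blackwell's approachability.** In the repeated game of Blackwell (1956), each stage produces an outcome $r_t\in\mathbb R^d$. A Decision Maker tries to keep $R_T=r_1+\dots+r_T$ close to a target $\mathcal C$, whatever Nature does. Regret minimization and calibration are instances of this problem (Perchet, 2014). When $\mathcal C$ is a closed convex cone satisfying Blackwell's condition, Blackwell's algorithm achieves

$$\operatorname{dist}_2(R_T,\mathcal C)^2\leqslant\sum_{t=1}^T\|r_t\|_2^2, \tag{1}$$

knowing neither the horizon nor the size of the outcomes.

Kwon (2026, Theorem 4.6) traced this property to homogeneity. Run Follow the Regularized Leader (FTRL) on the polar cone, with a regularizer $h$ that is positively homogeneous of degree 2 and $K$-strongly convex for a norm $\|\cdot\|$. Then

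$$\langle R_T,x\rangle\leqslant\sqrt{\frac{2h(x)}{K}\sum_{t=1}^T\|r_t\|_*^2},\qquad x\in\operatorname{dom}h. \tag{2}$$

The same theorem covers time-dependent and nonhomogeneous regularizers, and it underlies the comparator-adaptive regret bounds of that paper.

1.2. **One-sided bounds.** Adding an element of $\mathcal C$ to $R_T$ never increases the left side of (1), yet the right side charges such an outcome in full. One would prefer to charge $\delta_t=\operatorname{dist}_2(r_t,\mathcal C)$, which can be arbitrarily smaller than $\|r_t\|_2$. In regret minimization on a bounded domain, $\delta_t$ is comparable to the instantaneous regret. We call bounds in terms of $\delta_t$ *one-sided*, and we ask which of them can be guaranteed.

1.3. **Contributions.** Our main result is Theorem 4.1. Its simplest case is an algorithm in Kwon's class, with nothing to tune, such that

$$\operatorname{dist}_2(R_T,\mathcal C)^2\leqslant480\sum_{t=1}^T d\,\delta_t^2\log^2\Big(1+\frac{\|r_t\|_2}{\sqrt d\,\delta_t}\Big). \tag{3}$$

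Each summand is at most $\|r_t\|_2^2$, so (3) contains the dimension-free bound (1) up to a constant. It can be much smaller. If $\|r_t\|_2=1$ and $\delta_t=t^{-\gamma}$ with $\gamma>1/2$, then (3) keeps the distance bounded, whereas (1) gives $\sqrt T$.

The theorem applies to arbitrary norms and to the general regularizers of Kwon's theorem. At each stage, the algorithm pays the smaller of the original charge and a one-sided charge. The price is a factor $\sqrt{1+\varepsilon}$ in (2). Proposition 5.3 shows that this factor cannot be removed, and that Blackwell's algorithm satisfies (3) for no value of the constant.

The second contribution is a converse, Theorem 5.1. Charge each outcome $c(\|r_t\|_*,\delta_t)$, where $c$ is monotone and homogeneous of degree 2. For every norm and every target other than a subspace or a half-space, the squared distance can be bounded by a multiple of the total charge if and only if

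$$\int_1^\infty\frac{dw}{w\,c(w,1)}<+\infty. \tag{4}$$

Thus the exponent of the logarithm in (3) can be lowered to any number above 1, but not to 1. For $\ell^q$ distances with $1\leqslant q\leqslant2$, we find the optimal worst-case constant for every cost and every dimension, up to universal factors.

Section 6 transfers these guarantees to online linear optimization (OLO). In particular, Kwon's Theorems 8.3 and 9.3 extend to closed convex domains with a one-sided sum in place of the sum of squared payoff norms.

1.4. **Related work.** The conversion of regret minimizers into approachability algorithms is due to Abernethy et al. (2011). Whole polar cones were used by Farina et al. (2021), who also adapt to predictions of the outcomes. Grand-Clément et al. (2026) develop Kwon's approach for general domains and norms. These bounds measure outcomes, or prediction errors, by norms. On the simplex, Cesa-Bianchi et al. (2007) and Gaillard et al. (2014) give second-order bounds in which instantaneous regrets of both signs are charged.

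Small-loss bounds are one-sided and of first order. Minimax versions were recently obtained by Mayo (2026) for linear losses on $\ell^p$ balls and by Sakaue (2026) for convex losses. In the present setting, the analogue is the single cost $\|r_t\|_2\,\delta_t$, and we claim no novelty for the small-loss regret bounds that follow from it. In the example above with $1/2<\gamma<1$, that cost gives a distance of order $T^{(1-\gamma)/2}$.

The closest precedent for a second-order one-sided bound is FTRL with a $\vartheta$-self-concordant barrier (Abernethy et al., 2008; Rakhlin and Sridharan, 2013, Lemma 1). For bounded payoffs $u_t$ and a small enough learning rate $\eta$, its regret is of order $\eta^{-1}\vartheta\log T+\eta\sum_t\|u_t\|_{t*}^2$. The local norm $\|u_t\|_{t*}$ is at most the instantaneous regret, because Dikin ellipsoids lie in the domain. We borrow this mechanism. That bound needs tuning, grows with $T$ even when the sum converges, and does not retain (1).

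The logarithmic volume of an inscribed ellipsoid was used as a barrier by Lee and Sidford (2013); see also Gustafson and Narayanan (2018). Adding a multiple of the identity inside a determinant, together with a quadratic term, appears in Lee et al. (2015). We prove directly the properties that we need.

1.5. **Definitions and notation.** We use the terminology of Kwon (2026). For a norm $\|\cdot\|$, the dual norm is $\|\cdot\|_*$ and the unit ball is $B$. We write $\mathcal C^\circ$ for the polar cone, $f^*$ for the convex conjugate, $I_{\mathcal X}$ for the convex indicator, $\operatorname{ri}$ for the relative interior, and $[y,y']$ for a segment. "2-homogeneous" means positively homogeneous of degree 2.

A *regularizer* is a proper, lower semicontinuous, strictly convex function $h$ whose conjugate is finite everywhere. Strong convexity implies this finiteness. The conjugate of a regularizer is differentiable, and $x=\nabla h^*(y)$ if and only if $y\in\partial h(x)$. If $h$ is $K$-strongly convex for $\|\cdot\|$, then (Kakade et al., 2012, Theorem 3)

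$$h^*(y+u)\leqslant h^*(y)+\langle u,\nabla h^*(y)\rangle+\frac{\|u\|_*^2}{2K}. \tag{5}$$

If $h$ is 2-homogeneous, then $h^*$ is nonnegative and 2-homogeneous, and $(\eta h)^*=h^*/\eta$ for $\eta>0$.

## 2. Approachability with one-sided costs

The target $\mathcal C\subset\mathbb R^d$ is a closed convex cone. At stage $t$, the Decision Maker picks $a_t\in\mathcal A$ as a function of past outcomes, Nature picks $b_t\in\mathcal B$, and $r_t=\rho(a_t,b_t)$ is observed. The outcome function $\rho$ may be unbounded.

Let $\mathcal K$ be a dense subcone of $\mathcal C^\circ$. A *relaxed oracle* is a map $\mathfrak a\colon\mathcal K\to\mathcal A$ with $\langle\rho(\mathfrak a(x),b),x\rangle\leqslant0$ for all $x\in\mathcal K$ and $b\in\mathcal B$. It is an *oracle* if $\mathcal K=\mathcal C^\circ$; the existence of one is Blackwell's condition. Given regularizers $(h_t)_{t\geqslant1}$, FTRL plays

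$$x_t=\nabla h_t^*(R_{t-1}),\qquad a_t=\mathfrak a(x_t),$$

provided that $x_t\in\mathcal K$. Then $\langle r_t,x_t\rangle\leqslant0$.

Fix a norm $\|\cdot\|$ and set $\mathcal D=\mathcal C^\circ\cap B$. The distance to the target is a support function (Kwon, 2026, Lemma 3.1):

$$\delta(y):=\operatorname{dist}_{\|\cdot\|_*}(y,\mathcal C)=\max_{x\in\mathcal D}\langle y,x\rangle. \tag{6}$$

Consequently, $\frac12\delta^2$ and $\frac12\|\cdot\|^2+I_{\mathcal C^\circ}$ are conjugate to each other. Fix also $\theta\geqslant1$ such that, for some Euclidean norm $|\cdot|$,

$$|x|\leqslant\|x\|\leqslant\frac{\sqrt d}{\theta}\,|x|,\qquad x\in\mathbb R^d. \tag{7}$$

By the theorem of John (1948), $\theta=1$ is always allowed. For $\|\cdot\|_p$ with $2\leqslant p\leqslant\infty$, we take $\theta=d^{1/p}$ and $|\cdot|=d^{1/p-1/2}\|\cdot\|_2$.

**Definition 2.1.** A *cost* is a continuous 2-homogeneous function $c\colon\mathbb R_+^2\to\mathbb R_+$, nondecreasing in each variable, with $c(1,1)>0$. We write

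$$c[u]=c(\|u\|_*,\delta(u)),\qquad \kappa=d\int_\theta^\infty\frac{dw}{w\,c(w,1)}. \tag{8}$$

Monotonicity and homogeneity give $c(\lambda w,1)\leqslant\lambda^2c(w,1)$ for $\lambda\geqslant1$. Inserting this in (8) yields

$$2\kappa\,c(\theta,1)\geqslant d. \tag{9}$$

**Example 2.2** (Logarithmic cost)**.** Let $c_\star(N,\delta)=\delta^2\log^2(1+N/(\theta\delta))$, with value 0 at $\delta=0$. This is a cost, and

$$\kappa=d\int_1^\infty\frac{dv}{v\log^2(1+v)}\leqslant d\int_1^\infty\frac{2\,dv}{(1+v)\log^2(1+v)}\leqslant3d.$$

Moreover, $c_\star(N,\delta)\leqslant\min\{N^2/\theta^2,\ N\delta/\theta\}$.

**Example 2.3** (Power costs)**.** For the Euclidean norm and $c(N,\delta)=N^{2-\alpha}\delta^\alpha$ with $0\leqslant\alpha<2$, one has $\kappa=d^{\alpha/2}/(2-\alpha)$.

## 3. A regularizer from inscribed ellipsoids

This section constructs the term that we add to the regularizers. It depends only on the target, the norm and the cost.

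**Proposition 3.1.** *If $\kappa<+\infty$, there is a 2-homogeneous regularizer $g$ with domain $\mathcal C^\circ$ such that $0\leqslant g\leqslant\frac12\|\cdot\|^2$ on $\mathcal C^\circ$ and, for all $y,u\in\mathbb R^d$,*

$$g^*(y+u)\leqslant g^*(y)+\langle u,\nabla g^*(y)\rangle_++80\kappa\,c[u]. \tag{10}$$

We build a bounded barrier at each scale, mix the scales according to $c$, and make the result homogeneous. Applying a linear map to primal vectors and its inverse transpose to dual vectors, we may assume in this section that $|\cdot|=\|\cdot\|_2$. Then $\|x\|_2\leqslant1$ on $\mathcal D$, and $\|u\|_2\leqslant(\sqrt d/\theta)\|u\|_*$ for all $u$.

3.1. **One scale.** For $\tau>0$, let $\mathcal S_\tau$ be the set of affine functions

$$s=\sigma-\langle u,\cdot\rangle\quad\text{with}\quad u\neq0,\quad\sigma\geqslant\delta(u)+\tau\|u\|_*.$$

Each satisfies $s\geqslant\tau\|u\|_*$ on $\mathcal D$. For $x\in\mathcal D$, let $\mathcal E(x)$ be the set of positive definite matrices $A$ such that $\langle u,Au\rangle\leqslant s(x)^2$ for every $s=\sigma-\langle u,\cdot\rangle$ in $\mathcal S_\tau$. These matrices describe the ellipsoids centered at $x$ and contained in $\mathcal D+\tau B$. Define

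$$L(A)=\log\det\Big(A+\frac Id\Big)-\log\det A,\qquad F_\tau(x)=\frac d2\|x\|_2^2+\frac12\inf_{A\in\mathcal E(x)}L(A).$$

**Lemma 3.2.** *The function $F_\tau$ is continuous and strictly convex on $\mathcal D$. Moreover,*

*(i) $0\leqslant F_\tau\leqslant\frac d2\big(1+\log(1+(\theta\tau)^{-2})\big)$,*

*(ii) $F_\tau+\log s$ is convex on $\mathcal D$ for every $s\in\mathcal S_\tau$.*

*Proof.* We have $L\geqslant0$ and $(\theta\tau)^2I/d\in\mathcal E(x)$, which gives (i).

For $x,x'\in\mathcal D$, put $\varrho=1+\|x-x'\|/\tau$. Then $s(x')\leqslant\varrho\,s(x)$ for all $s\in\mathcal S_\tau$, so $A\in\mathcal E(x')$ implies $A/\varrho^2\in\mathcal E(x)$. Since $L(A/\varrho^2)\leqslant L(A)+2d\log\varrho$, the function $F_\tau$ is continuous.

For (ii), take $x_\pm=x\pm v$ in $\mathcal D$ and $A_\pm\in\mathcal E(x_\pm)$. Let $G$ be the geometric mean of $A_+$ and $A_-$ from Lemma A.1. For every $s=\sigma-\langle u,\cdot\rangle$ in $\mathcal S_\tau$,

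$$\langle u,Gu\rangle\leqslant s(x_+)s(x_-)=s(x)^2-\langle u,v\rangle^2.$$

This has two consequences. First, $G+vv^\top\in\mathcal E(x)$. Second, by the Cauchy–Schwarz inequality,

$$1+\langle v,G^{-1}v\rangle\geqslant1+\frac{\langle u,v\rangle^2}{\langle u,Gu\rangle}\geqslant\frac{s(x)^2}{s(x_+)s(x_-)}.$$

The determinant formula for a rank-one update and Lemma A.1 now give

$$\begin{aligned}L(G+vv^\top)&=L(G)+\log\big(1+\langle v,(G+I/d)^{-1}v\rangle\big)-\log\big(1+\langle v,G^{-1}v\rangle\big)\\&\leqslant\frac{L(A_+)+L(A_-)}2+d\|v\|_2^2-\log\frac{s(x)^2}{s(x_+)s(x_-)}.\end{aligned}$$

Take the infimum over $A_\pm$, divide by 2, and use $\|x\|_2^2+\|v\|_2^2=\frac12(\|x_+\|_2^2+\|x_-\|_2^2)$. This shows that $F_\tau+\log s$ is midpoint convex, hence convex by continuity.

Finally, if $v\neq0$, choose $s$ with $u=v$. Then $-\log s$ is strictly convex on $[x_-,x_+]$, and so is $F_\tau=(F_\tau+\log s)-\log s$. □

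3.2. **Mixing the scales.** The integral (8) is the total size of the barriers needed to serve all ratios $\|u\|_*/\delta(u)$ at once.

**Lemma 3.3.** *If $\kappa<+\infty$, there is a continuous, strictly convex $\beta\colon\mathcal D\to[0,\frac12]$ with the following property. Whenever $\|u\|_*>\theta\delta(u)>0$, the number $\lambda=\delta(u)^2/(8\kappa\,c[u])$ is at most $\frac14$, and*

$$\beta+\lambda\log\big(2\delta(u)-\langle u,\cdot\rangle\big)\quad\text{is convex on }\mathcal D.$$

*Proof.* For $k\geqslant0$, let $w_k=\theta e^{k/2}$ and $\gamma_k=1/c(w_k,1)$. The sequence $(\gamma_k)$ is nonincreasing. By (9), $d\gamma_0\leqslant2\kappa$. The interval $[w_{k-1},w_k]$ contributes at least $\gamma_k/2$ to the integral in (8), so $d\sum_{k\geqslant1}\gamma_k\leqslant2\kappa$. Set

$$\beta=\frac1{8\kappa}\sum_{k\geqslant1}(\gamma_{k-1}-\gamma_k)F_{1/w_k}.$$

By Lemma 3.2, $0\leqslant F_{1/w_k}\leqslant\frac d2(k+2)$, and

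$$\frac d2\sum_{k\geqslant1}(\gamma_{k-1}-\gamma_k)(k+2)=\frac d2\Big(3\gamma_0+\sum_{k\geqslant1}\gamma_k\Big)\leqslant4\kappa.$$

So the series converges uniformly and $0\leqslant\beta\leqslant\frac12$. Some coefficient is positive, which makes $\beta$ strictly convex.

Let $w=\|u\|_*/\delta(u)$ and choose $j\geqslant0$ with $w_j<w\leqslant w_{j+1}$. The function $s=2\delta(u)-\langle u,\cdot\rangle$ belongs to $\mathcal S_{1/w_k}$ for every $k>j$. Summing Lemma 3.2(ii) over these indices shows that $\beta+\frac{\gamma_j}{8\kappa}\log s$ is convex. Lowering the coefficient of the concave function $\log s$ preserves convexity, and

$$\lambda=\frac1{8\kappa\,c(w,1)}\leqslant\frac{\gamma_j}{8\kappa}\leqslant\frac14.\qquad\square$$

3.3. **Homogenization.** Define

$$\mu(y)=\max_{x\in\mathcal D}e^{-\beta(x)}\langle y,x\rangle.$$

This is the support function of a compact set, and $e^{-1/2}\delta\leqslant\mu\leqslant\delta$. If $\mu(y)>0$, the maximizer $z$ is unique, because it maximizes the strictly concave function $\log\langle y,\cdot\rangle-\beta$. Hence $\mu$ is differentiable at $y$, with gradient $e^{-\beta(z)}z$. If $\mu(y)=0$, then $\mu(y+u)^2\leqslant\|u\|_*^2$. Thus the convex function $\mu^2$ is differentiable everywhere.

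**Lemma 3.4.** *If $\|u\|_*>\theta\delta(u)$, then for all $y\in\mathbb R^d$,*

$$\mu(y+u)^2\leqslant\mu(y)^2+\langle u,\nabla(\mu^2)(y)\rangle_++56\kappa\,c[u].$$

*Proof.* Write $m=\mu(y)$, $m'=\mu(y+u)$ and $\delta=\delta(u)$. Subadditivity gives $m'\leqslant m+\delta$, so we may assume $\delta>0$ and $m'>0$. Let $\lambda$ be as in Lemma 3.3, so that $56\kappa\,c[u]=7\delta^2/\lambda$. If $m\leqslant2\delta/\lambda$, then $m'^2-m^2\leqslant4\delta^2/\lambda+\delta^2$, which suffices.

Assume $m>2\delta/\lambda$. Let $z$ and $z'$ be the maximizers for $y$ and $y+u$. Put

$$M=\langle y,z\rangle=me^{\beta(z)}\geqslant m,\qquad s=2\delta-\langle u,\cdot\rangle,\qquad\varrho=s(z')/s(z).$$

By optimality of $z$, the derivative of $\beta$ at $z$ in the direction $z'-z$ is at least $\langle y,z'-z\rangle/M$. Convexity of $\beta+\lambda\log s$ therefore gives

$$\beta(z')-\beta(z)\geqslant\frac{\langle y,z'-z\rangle}M+\lambda(\varrho-1-\log\varrho).$$

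Let $\alpha=(\langle u,z'\rangle-\langle u,z\rangle_+)_+$. If $\alpha>0$, then

$$\varrho\leqslant\frac{2\delta-\langle u,z'\rangle}{2\delta-\langle u,z\rangle_+}\leqslant1-\frac\alpha{2\delta}.$$

The quantity $\varrho-1-\log\varrho$ is nonnegative, and it is at least $(1-\varrho)^2/2$ when $\varrho\leqslant1$. In all cases it is thus at least $\alpha^2/(8\delta^2)$.

Set $p=\langle u,\nabla\mu(y)\rangle_+\leqslant\delta$, so that $\langle u,z\rangle_+/M=p/m$. Using $\log v\leqslant v-1$ and then maximizing over $\alpha$,

$$\begin{aligned}\log\frac{m'}m&=\log\frac{\langle y+u,z'\rangle}M-\big(\beta(z')-\beta(z)\big)\leqslant\frac{\langle u,z'\rangle}M-\frac{\lambda\alpha^2}{8\delta^2}\\&\leqslant\frac pm+\frac\alpha m-\frac{\lambda\alpha^2}{8\delta^2}\leqslant\frac pm+\frac{2\delta^2}{\lambda m^2}=:q.\end{aligned}$$

The assumption on $m$ gives $mq\leqslant2\delta$ and $q\leqslant\lambda\leqslant\frac14$. In this range $e^{2q}\leqslant1+2q+3q^2$. Hence

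$$m'^2\leqslant m^2+2mp+\frac{4\delta^2}\lambda+12\delta^2\leqslant m^2+2mp+\frac{7\delta^2}\lambda.\qquad\square$$

*Proof of Proposition 3.1.* Let $g_0=(\frac e2\mu^2)^*$ and $g_1=\frac12\|\cdot\|_2^2$. Since $\frac12\delta^2\leqslant\frac e2\mu^2\leqslant\frac e2\delta^2$, the 2-homogeneous function $g_0$ has domain $\mathcal C^\circ$ and lies between 0 and $\frac12\|\cdot\|^2$ there.

If $\|u\|_*>\theta\delta(u)$, Lemma 3.4 shows that $g_0$ satisfies (10) with $28e<77$ in place of 80. If $\|u\|_*\leqslant\theta\delta(u)$, then by (9),

$$\kappa\,c[u]\geqslant\kappa\,c(\theta,1)\frac{\|u\|_*^2}{\theta^2}\geqslant\frac{d\,\|u\|_*^2}{2\theta^2}\geqslant\frac12\|u\|_2^2,$$

so $g_1$ satisfies (10) with 1 in place of 80.

Set $g=\frac{79}{80}g_0+\frac1{80}g_1$. It is strongly convex, hence a regularizer, and it has the stated domain and bounds. Multiplying a 2-homogeneous function by $\eta$ divides the constant in (10) by $\eta$. So for each $u$, one of the two summands of $g$ satisfies (10) at every $y$. By Lemma A.2, so does $g$. □

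## 4. FTRL-type algorithms

Let $\mathfrak a\colon\mathcal K\to\mathcal A$ be a relaxed oracle. As in Kwon (2026, Theorem 4.6), let $(h_t)_{t\geqslant1}$ be a nondecreasing sequence of regularizers with common domain $\mathcal X\subset\mathcal C^\circ$, such that $\operatorname{dom}\partial h_t\subset\mathcal K$ and $h_t$ is $K_t$-strongly convex for a norm $\|\cdot\|_{(t)}$. We assume that $\operatorname{ri}\mathcal X$ meets $\operatorname{ri}\mathcal C^\circ$. This holds whenever $\mathcal X$ generates a dense subcone of $\mathcal C^\circ$.

**Theorem 4.1.** *Let $c$ be a cost with $\kappa<+\infty$, and let $g$ be given by Proposition 3.1. Let $T\geqslant1$ and $x\in\mathcal X$.*

*(i) For $\eta>0$, FTRL with regularizers $\tilde h_t=h_t+\eta g$ is well defined and guarantees*

$$\langle R_T,x\rangle\leqslant\inf_{\lambda>0}\frac{h_{T+1}(\lambda x)+\frac\eta2\|\lambda x\|^2+\tilde h_{T+1}^*(R_T)}\lambda,$$

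$$\tilde h_{T+1}^*(R_T)\leqslant h_1^*(0)+\sum_{t=1}^T\min\Big\{\frac{\|r_t\|_{(t*)}^2}{2K_t},\ \frac{80\kappa}\eta\,c[r_t]\Big\}.$$

*(ii) Suppose that $h_t=h$ is constant, 2-homogeneous and $K$-strongly convex for $\|\cdot\|$. For $\varepsilon>0$, the choice $\eta=\varepsilon K$ guarantees*

$$\langle R_T,x\rangle\leqslant\sqrt{\frac{2(1+\varepsilon)h(x)}K\sum_{t=1}^T\ \min_{u\in[r_t,R_t]}\min\Big\{\|u\|_*^2,\ \frac{160\kappa}\varepsilon\,c[u]\Big\}}.$$

*(iii) If $\mathfrak a$ is an oracle, FTRL with the constant regularizer $g$ guarantees*

$$\operatorname{dist}_{\|\cdot\|_*}(R_T,\mathcal C)^2\leqslant160\kappa\sum_{t=1}^T\ \min_{u\in[r_t,R_t]}c[u].$$

*Proof.* (i) Each $\tilde h_t$ is a regularizer. By Lemma A.2, the iterate $x_t$ belongs to $\operatorname{dom}\partial h_t\subset\mathcal K$, so the algorithm is well defined. The first bound is the Fenchel–Young inequality at $\lambda x$, combined with $g\leqslant\frac12\|\cdot\|^2$.

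The same lemma provides $y_1,y_2$ with $x_t=\nabla h_t^*(y_1)=\nabla(\eta g)^*(y_2)$ and

$$\tilde h_t^*(R_t)-\tilde h_t^*(R_{t-1})\leqslant\min\big\{h_t^*(y_1+r_t)-h_t^*(y_1),\ (\eta g)^*(y_2+r_t)-(\eta g)^*(y_2)\big\}.$$

Bound the two terms by (5) and (10), and use $\langle r_t,x_t\rangle\leqslant0$. The second bound follows by summation, because $\tilde h_{t+1}^*\leqslant\tilde h_t^*$ and $\tilde h_1^*\leqslant h_1^*$.

(ii) Let $f=(h+\varepsilon Kg)^*$. Lemma A.2, (5) and (10) give, for all $y$ and $u$,

$$f(y+u)\leqslant f(y)+\langle u,\nabla f(y)\rangle_++E(u), \tag{11}$$

where $E(u)=\frac1{2K}\min\{\|u\|_*^2,\frac{160\kappa}\varepsilon c[u]\}$. A point of $[r_t,R_t]$ has the form $u=r_t+\nu R_{t-1}$ with $0\leqslant\nu\leqslant1$. Euler's identity and the oracle inequality give $\langle u,x_t\rangle_+\leqslant2\nu f(R_{t-1})$. Apply (11) at $y=(1-\nu)R_{t-1}$, where $\nabla f(y)=(1-\nu)x_t$:

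$$f(R_t)\leqslant\big((1-\nu)^2+2\nu(1-\nu)\big)f(R_{t-1})+E(u)\leqslant f(R_{t-1})+E(u).$$

Therefore $f(R_T)\leqslant\sum_t\min_{[r_t,R_t]}E$. Since $h$ is strongly convex with minimum $h(0)=0$, we have $h\geqslant\frac K2\|\cdot\|^2\geqslant Kg$ on $\mathcal X$. We conclude with Kwon's rescaling of the comparator:

$$\langle R_T,x\rangle\leqslant\inf_{\lambda>0}\Big\{\lambda(1+\varepsilon)h(x)+\frac{f(R_T)}\lambda\Big\}=2\sqrt{(1+\varepsilon)h(x)f(R_T)}.$$

(iii) Repeat the summation in (ii) with $f=g^*$ and $E(u)=80\kappa\,c[u]$. Then use $g^*\geqslant\frac12\delta^2$, which follows from $g\leqslant\frac12\|\cdot\|^2+I_{\mathcal C^\circ}$. □

Taking $u=r_t$ and the first term of the minimum in (ii) recovers (2) within a factor $\sqrt{1+\varepsilon}$. Taking $u=r_t$, the Euclidean norm and $c=c_\star$ in (iii) gives (3). Other points of the segment let an outcome be offset by slack accumulated earlier. Proposition 6.1(ii) uses this freedom.

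## 5. Lower bounds

Let $\kappa_{\mathrm{opt}}(\mathcal C,c)$ be the infimum of the numbers $M$ with the following property. For every outcome function that admits an oracle, some algorithm guarantees $\delta(R_T)^2\leqslant M\sum_{t\leqslant T}c[r_t]$ for all $T$ and all sequences of Nature's actions.

**Theorem 5.1.** *Let $c$ be a cost.*

*(i) Let the norm be arbitrary, and let $\mathcal C$ be neither a linear subspace nor a half-space. Then $\kappa_{\mathrm{opt}}(\mathcal C,c)$ is finite if and only if (4) holds.*

*(ii) Let $d\geqslant2$, $\|\cdot\|=\|\cdot\|_p$ with $2\leqslant p\leqslant\infty$, and $\theta=d^{1/p}$. Then*

$$\frac\kappa{128}\leqslant\sup_{\mathcal C\subset\mathbb R^d}\kappa_{\mathrm{opt}}(\mathcal C,c)\leqslant160\kappa.$$

The exceptions in (i) are needed. For a subspace, Blackwell's analysis applies to the projected outcomes and gives the cost $\delta^2$. For a half-space, the oracle can keep every outcome in the target.

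Both parts rest on a scalar game. At each stage the Decision Maker announces $a_t\in[0,1]$, and Nature answers $v_t\in\mathbb R$. Given a function $k$, the *charge* of the stage is $v_t^2k(a_t)$ if $v_t<0$, and $v_t^2k(1)$ otherwise. The next lemma is proved in Appendix B.

**Lemma 5.2.** *Let $k\colon[0,1]\to\mathbb R_+$ be continuous, nondecreasing, and positive on $(0,1]$. Let $0<Q<\frac18\int_0^{1/2}\frac{s\,ds}{k(s)}$. Nature has a strategy that chooses $v_t<0$ whenever $a_t=1$, and stops after finitely many stages with*

$$\Big(\sum_tv_t\Big)_+-\sum_ta_tv_t\geqslant Q+\text{total charge}.$$

*Proof of Theorem 5.1.* The upper bounds follow from Theorem 4.1(iii). For the lower bounds, Nature may respond to the current action, since algorithms are deterministic. Write $S=\sum_{t\leqslant T}c[r_t]$.

(i) Suppose that (4) fails. The cone $\mathcal C^\circ$ is neither a subspace nor a half-line. It is thus a proper subset of its span, which has dimension at least 2. The span with the origin removed is connected, so $\mathcal C^\circ$ has a relative boundary point $x'\neq0$. A supporting hyperplane at $x'$ provides $y_0\in\mathcal C$ and $x''\in\mathcal C^\circ$ with $\langle y_0,x'\rangle=0$ and $\langle y_0,x''\rangle=-1$. As $x'$ and $x''$ are linearly independent, there is $y_1$ with $\langle y_1,x'\rangle=\langle y_1,x''\rangle=1$.

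Take $\mathcal A=\mathcal C^\circ$ and $\mathcal B=\mathbb R^d$. Let $\rho(x,b)=b$ if $\langle b,x\rangle\leqslant0$, and $\rho(x,b)=0$ otherwise. The identity map is an oracle.

When the Decision Maker plays $x$, put $w=\langle y_1,x\rangle$ and $\xi=-\langle y_0,x\rangle\geqslant0$. Let $a=\xi/w$ if $w>\xi$, and $a=1$ otherwise. Nature computes the answer $v$ to $a$ from Lemma 5.2 and plays $b=-v(ay_1+y_0)$. Then $\langle b,x\rangle=-v(aw-\xi)$. This is zero if $w>\xi$. Otherwise it is nonpositive, because $a=1$ forces $v<0$. So the outcome is $b$.

With $N=\|y_0\|_*+\|y_1\|_*$, we have $\delta(b)\leqslant\|b\|_*\leqslant N|v|$. If $v<0$, then $|v|y_0\in\mathcal C$ gives $\delta(b)\leqslant Na|v|$. Thus $c[b]$ is at most the charge for $k(s)=N^2c(1,s)$. For this function,

$$\int_0^{1/2}\frac{s\,ds}{k(s)}=\frac1{N^2}\int_2^\infty\frac{dw}{w\,c(w,1)}=+\infty,$$

so $Q$ may be arbitrarily large. Finally, $\langle R_T,x'\rangle=-\sum a_tv_t$ and $\langle R_T,x''\rangle=\sum v_t-\sum a_tv_t$. By (6),

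$$\max\{\|x'\|,\|x''\|\}\,\delta(R_T)\geqslant Q+S.$$

Since $Q+S>0$ and $(Q+S)^2\geqslant4QS$, no finite constant is achievable.

(ii) Take $\mathcal A=[0,1]^{d-1}$, $\mathcal B=\mathbb R^{d-1}$ and $\rho(a,u)=(\theta u,-\langle u,a\rangle)$. Let $\mathcal C^\circ$ be the cone generated by the vectors $(a/\theta,1)$ with $a\in\mathcal A$. Sending each such ray to $a$ defines an oracle. These vectors have $\ell^p$ norm in $[1,\sqrt2]$.

If $u$ has a single nonzero coordinate $u_i=v$, then $\|\rho(a,u)\|_*\leqslant2\theta|v|$. Moreover, $\delta(\rho(a,u))$ is at most $a_i|v|$ if $v<0$, and at most $|v|$ otherwise. We may therefore use $k(s)=c(2\theta,s)$, for which

$$\int_0^{1/2}\frac{s\,ds}{k(s)}=\int_\theta^\infty\frac{dw}{w\,c(4w,1)}\geqslant\frac\kappa{16d}.$$

Fix $0<Q<\kappa/(128d)$. Nature applies Lemma 5.2 to the $d-1$ coordinates one after the other. Then

$$\sqrt2\,\delta(R_T)\geqslant\max_{a\in\mathcal A}\sum_t\langle u_t,a-a_t\rangle\geqslant(d-1)Q+S.$$

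Hence $\delta(R_T)>0$ and $\delta(R_T)^2\geqslant2(d-1)QS\geqslant dQS$. This gives $\kappa_{\mathrm{opt}}(\mathcal C,c)\geqslant dQ$. □

Kwon's theorem also has an implicit form that retains $h^*(R_T)$. For Blackwell's algorithm, this quantity is half the squared distance to the target. The next proposition shows that the implicit form hides no one-sided bound, and that the factor $1+\varepsilon$ in Theorem 4.1(ii) cannot be replaced by 1.

**Proposition 5.3.** *There is a problem in $\mathbb R^2$ that admits an oracle and has the following property. Against any algorithm that guarantees (1), and for any $\alpha\in(0,1)$, Nature can force*

$$\operatorname{dist}_2(R_T,\mathcal C)^2=\sum_{t=1}^T\|r_t\|_2^2>0\quad\text{and}\quad\sum_{t=1}^T\operatorname{dist}_2(r_t,\mathcal C)^2\leqslant3\alpha^2\sum_{t=1}^T\|r_t\|_2^2.$$

*Proof.* Let $\mathcal C=\{0\}\times\mathbb R_-$, so that $\mathcal C^\circ$ is the upper half-plane. Let $\rho(\varphi,b)=b(-\sin\varphi,\cos\varphi)$ for $\varphi\in[0,\pi]$ and $b\in\mathbb R$. The polar angle is an oracle. Call stage $t$ *tight* if $R_t\in\mathcal C^\circ\setminus\{0\}$ and $\|R_t\|_2^2=\sum_{s\leqslant t}\|r_s\|_2^2$. One of the choices $b_1=\pm1$ makes the first stage tight.

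After a tight stage, the unit vector $v=\rho(\varphi_{t+1},1)$ must be orthogonal to $R_t$. Otherwise, a small $b$ of the right sign would give, by (6),

$$\operatorname{dist}_2(R_t+bv,\mathcal C)^2\geqslant\|R_t\|_2^2+2b\langle v,R_t\rangle>\|R_t\|_2^2+b^2,$$

contradicting (1). So Nature can turn $R_t$ by any angle $\gamma\in(-\frac\pi2,\frac\pi2)$ that keeps it in $\mathcal C^\circ$. This divides its norm by $\cos\gamma$ and preserves tightness.

Nature first brings the polar angle to $\alpha$. It then repeats a cycle made of one turn by $-\alpha$ and $j$ turns by $\alpha/j$. The first outcome $r$ of a cycle has direction $(\sin\alpha,-\cos\alpha)$, so its distance to $\mathcal C$ is at most $\alpha\|r\|_2$. The other $j$ stages multiply $\|R_t\|_2^2$ by $\cos^{-2j}(\alpha/j)$, which tends to 1. For large $j$, their squared norms thus total at most $\alpha^2\|r\|_2^2$. Within each cycle, the ratio of the two sums is then at most $2\alpha^2$. As the cycles repeat, $\|R_t\|_2\to\infty$ and the initial stages become negligible. □

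On these plays, Example 2.2 and the Cauchy–Schwarz inequality give $\sum_tc_\star[r_t]=O(\alpha)\operatorname{dist}_2(R_T,\mathcal C)^2$.

## 6. Regret minimization

In OLO on a convex set $\mathcal A$, the Decision Maker picks $a_t\in\mathcal A$ and then observes a payoff vector $u_t$. Write

$$\mathrm{Reg}_T(a)=\sum_{t=1}^T\langle u_t,a-a_t\rangle,\qquad\ell_t=\sup_{a\in\mathcal A}\langle u_t,a-a_t\rangle.$$

Throughout this section, $g$ is built from the cost $c_\star$, so $\kappa\leqslant3d$.

6.1. **The simplex.** The reduction of Hart and Mas-Colell (2000) uses $\mathcal C=\mathbb R_-^d$, the outcomes $r_t=u_t-\langle u_t,a_t\rangle\mathbb 1$, and the oracle $x\mapsto x/\|x\|_1$. Let $1<p\leqslant2$ and $q=p/(p-1)$. The regularizer $h=\frac12\|\cdot\|_p^2+I_{\mathbb R_+^d}$ is $(p-1)$-strongly convex for $\|\cdot\|_p$. Theorem 4.1(i), with $\|\cdot\|=\|\cdot\|_1$, $\theta=1$ and $\eta=\varepsilon$, gives for every $a$ in the simplex

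$$\mathrm{Reg}_T(a)\leqslant\sqrt{(1+\varepsilon)\sum_{t=1}^T\min\Big\{(q-1)\|r_t\|_q^2,\ \frac{480d}\varepsilon\,\ell_t^2\log^2\Big(1+\frac{\|r_t\|_\infty}{\ell_t}\Big)\Big\}}.$$

The first term of the minimum is the charge in Kwon (2026, Proposition 6.2).

6.2. **Compact domains.** From now on, $\mathcal A\subset\mathbb R^{d-1}$ is closed, convex and contains 0, and the norm is Euclidean. We use Blackwell's reduction in the form given by Kwon (2026, Section 7) and Grand-Clément et al. (2026):

$$\rho(a,u)=(u,-\langle u,a\rangle),\qquad\mathcal K=\mathbb R_+(\mathcal A\times\{1\}),\qquad\mathcal C=\mathcal K^\circ.$$

A relaxed oracle is given by $\mathfrak a(\xi a,\xi)=a$ for $\xi>0$ and $\mathfrak a(0)=0$. We have $\mathrm{Reg}_T(a)=\langle R_T,(a,1)\rangle$ and

$$\delta(r_t)=\sup_{a\in\mathcal A}\frac{\langle u_t,a-a_t\rangle}{\sqrt{1+\|a\|_2^2}}\leqslant\ell_t.$$

Suppose first that $\mathcal A$ lies in the unit ball, so that $\mathfrak a$ is an oracle. Let $U_t=\sum_{s\leqslant t}u_s$, and let $\gamma_t(a)=\max_{a'\in\mathcal A}\langle U_{t-1},a'-a\rangle$ be the lag of $a$ behind the leader. The oscillation of the payoff over the actions of lag at most $m$ is

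$$\omega_t(m)=\max\{\langle u_t,a-a'\rangle:\ a,a'\in\mathcal A,\ \gamma_t(a)\leqslant m,\ \gamma_t(a')\leqslant m\}.$$

This function depends on the payoffs only. We run FTRL with regularizer $g$. When $x_t=0$, every action satisfies the oracle inequality, and we play one of lag zero.

**Proposition 6.1.** *Let $m=\max_{0\leqslant t\leqslant T}\max_{a\in\mathcal A}\mathrm{Reg}_t(a)$.*

*(i) For arbitrary payoffs,*
$$m^2\leqslant960\,d\sum_{t=1}^T\ell_t^2\log^2\Big(1+\frac{\sqrt2\,\|u_t\|_2}{\sqrt d\,\ell_t}\Big).$$

*(ii) If $\|u_t\|_2\leqslant1$ for all $t$, then either $m<2$ or*
$$m^2\leqslant8640\,d\sum_{t=1}^T\omega_t(m)^2\log^2\Big(1+\frac T{\omega_t(m)}\Big).$$

*Proof.* We have $\mathrm{Reg}_t(a)\leqslant\sqrt2\,\delta(R_t)$ and $\|r_t\|_2\leqslant\sqrt2\|u_t\|_2$. So (i) follows from Theorem 4.1(iii).

For (ii), fix $t$ and put $\omega=\omega_t(m)$ and $\nu=\omega/m\leqslant1$. Note that $\mathrm{Reg}_{t-1}(a)\leqslant m-\gamma_t(a)$. If $x_t\neq0$, then $\langle R_{t-1},x_t\rangle=2g^*(R_{t-1})\geqslant0$ gives $\mathrm{Reg}_{t-1}(a_t)\geqslant0$. In all cases, therefore, $\gamma_t(a_t)\leqslant m$.

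Let $\hat a$ have lag zero. Moving any $a\in\mathcal A$ toward $\hat a$ until its lag is at most $m$ shows that $\langle u_t,a-\hat a\rangle\leqslant\omega\max\{1,\gamma_t(a)/m\}$. Also, $\langle u_t,\hat a-a_t\rangle\leqslant\omega$. Hence

$$\langle r_t+\nu R_{t-1},(a,1)\rangle\leqslant2\omega+\nu\gamma_t(a)+\nu(m-\gamma_t(a))=3\omega.$$

The point $r_t+\nu R_{t-1}$ of $[r_t,R_t]$ thus has distance at most $3\omega$ to $\mathcal C$ and norm at most $\sqrt2\,T$. Apply Theorem 4.1(iii). □

For instance, on the unit ball with $\|U_t\|_2\geqslant\gamma t$, we have $\omega_t(m)^2\leqslant8m/(\gamma(t-1))$. The regret is then $O(d\log^3T/\gamma)$, even if the $\ell_t$ are not small. Follow the Leader has a better bound in this special case (Huang et al., 2017); here the fast rate is a consequence of the general theorem.

6.3. **Unbounded domains.** Let $\phi(v)=1+v(1+\log(1+v))$ and $\psi(v)=(1+v)\log(1+v)-v$. For $\xi>0$, $a\in\mathbb R^{d-1}$ and $C\geqslant0$, Kwon defines

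$$h(\xi a,\xi)=\tfrac32\big(\xi^2\phi(\|a\|_2^2)+\xi\psi(\|a\|_2)\big),\qquad h_C(\xi a,\xi)=C(1+\xi\log\xi)+\xi\|a\|_2^2+\xi^2\phi(\|a\|_2^2),$$

with $h(0)=0$, $h_C(0)=C$, and value $+\infty$ elsewhere. We have set the parameter $C_0$ of that paper to 1. By Kwon (2026, Propositions 8.1, 8.2, 9.1 and 9.2), these are regularizers with the following properties, where $\mathfrak a$ is given by the same formula for all $a\in\mathbb R^{d-1}$.

- If $a=\mathfrak a(\nabla h^*(y))$ and $\|u\|_2\leqslant1$, then $h^*(y+\rho(a,u))-h^*(y)\leqslant\|u\|_2^2/5$.
- If $a=\mathfrak a(\nabla h_C^*(y))$ and $C'\geqslant\max\{C,2\|u\|_2^2\}$, then $h_{C'}^*(y+\rho(a,u))-h_C^*(y)\leqslant\|u\|_2^2/2$.

For $\varepsilon>0$, put $G_t=\max_{s\leqslant t}\|u_s\|_2$, with $G_0=0$, and

$$W_T=\sum_{t=1}^T\min\Big\{\|u_t\|_2^2,\ \frac{400d}\varepsilon\,c_\star[r_t]\Big\}.$$

**Theorem 6.2.** *Let $\mathcal A$ be any closed convex set containing 0. Let $a\in\mathcal A$ and $\Phi=(1+\varepsilon)\phi(\|a\|_2^2)$.*

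*(i) If $\|u_t\|_2\leqslant1$ for all $t$, FTRL with regularizer $h+3\varepsilon g$ guarantees*
$$\mathrm{Reg}_T(a)\leqslant\tfrac32\psi(\|a\|_2)+\sqrt{\tfrac65\Phi W_T}.$$

*(ii) For arbitrary payoffs with $G_T>0$, FTRL with regularizers $h_{C_t}+2\varepsilon g$, where $C_t=2G_{t-1}^2$, guarantees*
$$\mathrm{Reg}_T(a)\leqslant\|a\|_2^2+2G_T^2\Big(1+\log\Big(1+\frac{W_T}{4G_T^2}\Big)\Big)+2\sqrt{\Phi\Big(2G_T^2+\frac{W_T}2\Big)}.$$

*Proof.* The open half-space $\{\xi>0\}$ meets $\operatorname{ri}\mathcal C^\circ$, so Lemma A.2 applies. Since $\mathcal A$ is closed, the regularizers have domain $\mathcal K$, and the actions lie in $\mathcal A$. Combine Lemma A.2 with (10) and the two properties above, as in the proof of Theorem 4.1(i). The conjugate of the final regularizer at $R_T$ is then at most $W_T/5$ in (i) and $W_T/2$ in (ii). Moreover, $g(\lambda a,\lambda)\leqslant\frac12\lambda^2\phi(\|a\|_2^2)$.

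In (i), the Fenchel–Young inequality at $(\lambda a,\lambda)$ gives $\mathrm{Reg}_T(a)\leqslant\frac32\psi(\|a\|_2)+\frac32\lambda\Phi+W_T/(5\lambda)$. Minimize over $\lambda>0$.

In (ii), with $C=2G_T^2$ and $S=W_T/2$, it gives

$$\mathrm{Reg}_T(a)\leqslant\|a\|_2^2+\frac{C+S}\lambda+C\log\lambda+\lambda\Phi.$$

Take $\lambda=\min\{1+S/C,\sqrt{(C+S)/\Phi}\}$, for which $(C+S)/\lambda\leqslant C+\sqrt{\Phi(C+S)}$. □

Up to the factor $1+\varepsilon$, these are the explicit bounds of Kwon's Theorems 8.3 and 9.3, with $W_T$ in place of $\sum_t\|u_t\|_2^2$. The gain comes from the constraints. On the whole space $\delta(r_t)\geqslant\|u_t\|_2$, and we obtain no improvement.

## 7. Conclusion and perspectives

Homogeneous regularizers can adapt to the distances of the outcomes to the target, and not only to their norms. Among costs depending on these two quantities, condition (4) describes exactly what is achievable, and an FTRL algorithm with a constant regularizer achieves it.

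Three questions remain. The regularizer $g$ involves a series of ellipsoid problems, and we make no claim about its computational cost; explicit versions for the orthant and the semidefinite cone would be useful. The constant $\kappa$ is optimal for the worst target in each dimension, but particular targets may allow less. Finally, we have not determined the optimal constant for $\ell^q$ distances with $q>2$.

## References

J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In *COLT*, 2008.

J. Abernethy, P. L. Bartlett, and E. Hazan. Blackwell approachability and no-regret learning are equivalent. In *COLT*, 2011.

R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6(1):1–8, 1956.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, 66:321–352, 2007.

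G. Farina, C. Kroer, and T. Sandholm. Faster game solving via predictive Blackwell approachability: Connecting regret matching and mirror descent. In *AAAI*, 2021.

P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. In *COLT*, 2014.

J. Grand-Clément, J. Kwon, and F. Orabona. Conic-lifting for learning-rate-free convex optimization. *arXiv:2610.39531*, 2026.

A. Gustafson and H. Narayanan. John's walk. *arXiv:1803.02032*, 2018.

S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68(5):1127–1150, 2000.

R. Huang, T. Lattimore, A. György, and C. Szepesvári. Following the leader and fast rates in online linear prediction: Curved constraint sets and other regularities. *J. Mach. Learn. Res.*, 18, 2017.

F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204, 1948.

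S. M. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *J. Mach. Learn. Res.*, 13:1865–1890, 2012.

J. Kwon. A general class of adaptive algorithms for approachability, regret and optimization. *arXiv:2612.35471*, 2026.

Y. T. Lee and A. Sidford. Path finding I: Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. *arXiv:1312.6677*, 2013.

Y. T. Lee, A. Sidford, and S. C.-W. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In *FOCS*, 2015.

J. J. Mayo. Minimax-optimal small-loss bounds for online linear optimisation on $\ell_p$ balls. *arXiv:2610.36097*, 2026.

V. Perchet. Approachability, regret and calibration: Implications and equivalences. *J. Dyn. Games*, 1(2):181–254, 2014.

A. Rakhlin and K. Sridharan. Online learning with predictable sequences. In *COLT*, 2013. *arXiv:1208.3728*.

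R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. *arXiv:2611.27572*, 2026.

## Appendix A. Convexity tools

The first lemma collects classical properties of the matrix geometric mean (Bhatia, 2007, Chapter 4).

**Lemma A.1.** *For positive definite $A_+$ and $A_-$, there is a positive definite $G$ such that $\langle u,Gu\rangle^2\leqslant\langle u,A_+u\rangle\langle u,A_-u\rangle$ for all $u$, and $L(G)\leqslant\frac12(L(A_+)+L(A_-))$.*

*Proof.* By simultaneous diagonalization, $A_+=PP^\top$ and $A_-=QQ^\top$, where $Q=PD$ and $D$ is diagonal and positive. Set $G=PDP^\top=PQ^\top$. The first claim is the Cauchy–Schwarz inequality for $P^\top u$ and $Q^\top u$. Also, $(\det G)^2=\det A_+\det A_-$.

Now append the columns of $I/\sqrt d$ to both $P$ and $Q$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality give

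$$\det(G+I/d)^2\leqslant\det(A_++I/d)\det(A_-+I/d).$$

Taking logarithms proves the second claim. □

**Lemma A.2.** *Let $f_1\leqslant\hat f_1$ and $f_2$ be proper, lower semicontinuous convex functions such that $\operatorname{ri}\operatorname{dom}f_1$ meets $\operatorname{ri}\operatorname{dom}f_2$. Let $y\in\partial(f_1+f_2)(x)$. Then there are $y_i\in\partial f_i(x)$ such that, for all $u$,*

$$(\hat f_1+f_2)^*(y+u)-(f_1+f_2)^*(y)\leqslant\min\big\{\hat f_1^*(y_1+u)-f_1^*(y_1),\ f_2^*(y_2+u)-f_2^*(y_2)\big\}.$$

*If $f_i^*$ is differentiable, then $x=\nabla f_i^*(y_i)$.*

*Proof.* The sum rule (Rockafellar, 1970, Theorem 23.8) gives $y=y_1+y_2$ with $y_i\in\partial f_i(x)$, that is, $x\in\partial f_i^*(y_i)$. Fenchel's equality yields $(f_1+f_2)^*(y)=f_1^*(y_1)+f_2^*(y_2)$. For all $z_1,z_2$, we have $(\hat f_1+f_2)^*(z_1+z_2)\leqslant\hat f_1^*(z_1)+f_2^*(z_2)$. Apply this to $(y_1+u,y_2)$ and to $(y_1,y_2+u)$, using $\hat f_1^*\leqslant f_1^*$ in the second case. □

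## Appendix B. Proof of Lemma 5.2

Choose $s_0\in(0,\frac12)$ with $Q<\frac18\int_{s_0}^{1/2}\frac{s\,ds}{k(s)}$. By continuity, there is $s_1\in(s_0,1)$ such that

$$\Phi_0:=\int_{s_0}^{s_1}\frac{s\,ds}{4k(s)}=\int_{s_1}^1\frac{(1-s)\,ds}{4k(s)}.$$

Adding the two integrals gives $2\Phi_0\geqslant\int_{s_0}^{1/2}\frac{s\,ds}{4k(s)}$, so $\Phi_0>Q$.

Let $P\colon[L_0,L_1]\to[s_0,1]$ be the inverse of $s\mapsto\int_{s_1}^s\frac{ds'}{4k(s')}$, and set $\Phi(U)=\int_{L_0}^UP$. Then $L_0<0<L_1$, $\Phi'=P$ and $\Phi''=4k(P)$. A change of variables gives $\Phi(0)=\Phi_0$ and $\Phi(L_1)=L_1$. So the function $E(U)=\Phi(U)-U_+$ is 1-Lipschitz, vanishes at $L_0$ and $L_1$, and has maximum $E(0)=\Phi_0$.

Let $U$ be the current sum of the $v_t$, and let

$$Z=\Phi(U)-\sum_ta_tv_t-\text{total charge}.$$

Initially $Z=\Phi_0$. We must reach $Z-E(U)\geqslant Q$.

Fix a small $\eta\in(0,1)$ with $\eta\leqslant\Phi_0-Q$. Nature stops as soon as $U$ is within $\eta$ of $\{L_0,L_1\}$, or $Z\geqslant2\Phi_0$. Until then, it answers the action $a$ with

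$$v=-\eta\ \text{ if }a\geqslant P(U)-\eta^2,\qquad v=\eta^3\ \text{ otherwise}.$$

Thus $U$ stays in $[L_0,L_1]$, and $v<0$ when $a=1$.

If $v=\eta^3$, convexity of $\Phi$ shows that $Z$ increases by at least $\eta^5-\eta^6k(1)$. If $v=-\eta$, Taylor's formula shows that $Z$ increases by

$$\eta\big(a-P(U)\big)+\eta^2\big(2k(P(U'))-k(a)\big)$$

for some $U'\in[U-\eta,U]$. When $a-P(U)>\sqrt\eta$, this is at least $\eta^{3/2}-\eta^2k(1)$. Otherwise $|a-P(U)|\leqslant\sqrt\eta$. By uniform continuity of $k$ and $P$, the increase is then at least $-\eta^3+\eta^2(k(s_0)-o(1))$, uniformly in $U$ and $a$ as $\eta\to0$.

For small enough $\eta$, every stage therefore increases $Z$ by at least $\eta^5/2$, and Nature stops after finitely many stages. If it stops near an endpoint, then $Z-E(U)\geqslant\Phi_0-\eta\geqslant Q$. If it stops because $Z\geqslant2\Phi_0$, then $Z-E(U)\geqslant\Phi_0>Q$. □
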